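# Binary perceptron: the topological dimension of the wide web

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Li and Sly proved that at low density the symmetric binary perceptron has a "wide web", a cluster joining a solution to its antipode. Equivalently, the solution space carries an antipodal circle. We ask for the largest dimension of an antipodal sphere that it carries, once every subcube of solutions is filled in, and we answer at every density $\alpha$ and margin $\kappa$. The dimension is $(\kappa-\kappa_*(\alpha)+o(1))\sqrt n$ if $\kappa\ge\kappa_*(\alpha)$, and it is bounded if $\kappa<\kappa_*(\alpha)$. Here $\kappa_*$ is the value of a martingale problem, and it equals the threshold for Lipschitz algorithms. The largest subcube of solutions obeys the same formula with the satisfiability threshold in place of $\kappa_*$. The statistical-computational gap is therefore the normalized difference between two dimensions of one complex.

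## 1 Introduction

The symmetric binary perceptron (SBP) is a random constraint satisfaction problem introduced in [APZ19]. Fix $\alpha,\kappa>0$ and put $m=\lfloor\alpha n\rfloor$. Let $G$ be an $m\times n$ matrix of independent uniform signs, and write $A=G/\sqrt n$. A *solution* is a vector
$$x\in\{\pm1\}^n\quad\text{with}\quad\|Ax\|_\infty\le\kappa .$$
Two solutions are adjacent if they differ in one coordinate, and the connected components are called *clusters*.

Define $\kappa_c(\alpha)$ by $\mathbb P(|N(0,1)|\le\kappa_c)=2^{-1/\alpha}$. With high probability solutions exist if $\kappa>\kappa_c$, but almost all of them are isolated [PX21, ALS21]. Abbe, Li and Sly [ALS22] showed that for small $\alpha$ there is nevertheless a cluster of diameter $n$, which an efficient algorithm reaches. They called it the wide web, and asked whether it disappears at the threshold for efficient algorithms.

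### 1.1 The wide web as an antipodal circle

A cluster of diameter $n$ contains a path from some $x$ to $-x$. This path and its negative form an odd map from the circle into the solution space. The web of [ALS22] is built along such a path, and it is pictured there as wide but thin.

It is natural to ask whether the web is really one-dimensional. Can the loop be replaced by a 2-sphere made of squares of solutions, or by a $k$-sphere made of $k$-cubes? Size alone does not decide this. Two large antipodal balls of solutions contain many subcubes, yet they carry no odd circle.

We determine the largest such $k$ to first order, including its constant. The constant records exactly how far the instance is from the algorithmic threshold.

### 1.2 The interplay of topology and algorithms

Paths of solutions have been studied with physics methods in [Bar25]. The papers [GHLS26, GL26] show that stable algorithms cannot reliably find typical, isolated solutions. We know of no earlier result on spheres of dimension two or more in this model. For continuous constraint satisfaction problems, Kent-Dobias [KD24] identified topological phases through the average Euler characteristic and compared them with dynamics.

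On the algorithmic side, overlap gaps rule out stable algorithms in part of the satisfiable phase [GKPX22]. For Gaussian $G$, Huang, Sellke and Sun [HSS26] found the exact threshold for Lipschitz algorithms as the value of a stochastic control problem. They built on the branching overlap gap property [HS25] and on Subag's uniform concentration [Sub24]; see [MZ24] for the spherical model. Zhang and Sun [ZS26] computed the corresponding threshold for the asymmetric perceptron.

Our constant $\kappa_*$ is a relaxed form of the problem in [HSS26]. The iteration in Section 3 and the inequality in Lemma 5.2 are versions of ideas from these works. Their hardness proofs start from the Doob martingale of an algorithm. Here there is no algorithm, and a sphere may depend on $G$ arbitrarily, with no modulus of continuity. We obtain the martingale from Morse theory instead. For the converse we must round a whole sphere of approximate solutions into subcubes of exact ones, and spend only one unit of discrepancy per dimension.

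## 2 Results

**Definition 2.1 (Solution complex).** $\mathcal C_\kappa$ is the union of the faces of $[-1,1]^n$ all of whose vertices are solutions.

The components of $\mathcal C_\kappa$ correspond to the clusters. Since $G$ has entries $\pm1$, an $\ell$-dimensional face with center $y$ lies in $\mathcal C_\kappa$ if and only if
$$\|Gy\|_\infty+\ell\le\kappa\sqrt n. \tag{1}$$

**Definition 2.2 (Coindex and index).** Let $X=-X\subset\mathbb R^n\setminus\{0\}$ be compact. Its *coindex* is the largest $k$ for which there is an odd continuous map $S^k\to X$. Its *index* is the least $k$ for which there is an odd continuous map $X\to S^k$. Both equal $-1$ if $X$ is empty.

The Borsuk–Ulam theorem gives $\operatorname{coind}X\le\operatorname{ind}X$; see [Mat03]. A cluster of diameter $n$ exists exactly when $\operatorname{coind}\mathcal C_\kappa\ge1$.

**Definition 2.3 (Feasible margin).** The margin $\kappa$ is *feasible* at density $\alpha$ if there exist

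1. a martingale $(Y_t)_{t\le1}$ and a Brownian motion $W$ in a common filtration, with $\mathbb EY_t^2=t$ and $Y_1\in\{\pm1\}$, and
2. a square integrable process $\sigma$ adapted to a Brownian motion $B$, with $\big|\int_0^1\sigma_t\,dB_t\big|\le\kappa$,

such that the 1-Lipschitz function $c(t)=\mathbb E[Y_tW_t]$ satisfies
$$\sqrt\alpha\,\|1-\sigma_t\|_{L^2}\le c'(t)\qquad\text{for almost every }t. \tag{2}$$
Let $\kappa_*(\alpha)$ be the infimum of the feasible margins.

When $Y=\int w\,dW$, condition (2) is the budget constraint of [HSS26, Definition 1.1]. In Section 6.2 we check that $\kappa_c\le\kappa_*<\infty$, and we deduce from [HSS26] that $\kappa_*$ is the threshold for Lipschitz algorithms. The proofs of our theorems do not use that identification.

**Theorem 2.1.** For every $\alpha>0$ and $\kappa\ge\kappa_*(\alpha)$, both
$$\frac{\operatorname{coind}\mathcal C_\kappa}{\sqrt n}\qquad\text{and}\qquad\frac{\operatorname{ind}\mathcal C_\kappa}{\sqrt n}$$
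converge in probability to $\kappa-\kappa_*(\alpha)$.

Below $\kappa_*$ the index is bounded, even if macroscopic errors are allowed. Using Euclidean distances, put
$$\operatorname{def}(y)=\operatorname{dist}(y,\{\pm1\}^n)+\operatorname{dist}(Ay,[-\kappa,\kappa]^m),\qquad\mathcal N_\varepsilon(\kappa)=\{y\in\mathbb R^n:\operatorname{def}(y)\le\varepsilon\sqrt n\}.$$
By (1), $\mathcal C_\kappa\subset\mathcal N_\varepsilon(\kappa)$ for large $n$.

**Theorem 2.2.** For every $\alpha>0$ and $0<\kappa<\kappa_*(\alpha)$ there is an integer $K\ge2$ such that, with high probability,
$$\operatorname{ind}\mathcal C_\kappa\le\operatorname{ind}\mathcal N_{1/K}(\kappa)<K .$$

Write $\dim\mathcal C_\kappa$ for the dimension of the largest subcube of solutions.

**Corollary 2.1.** For $\kappa>\kappa_*(\alpha)$, we have $(\dim\mathcal C_\kappa-\operatorname{ind}\mathcal C_\kappa)/\sqrt n\to\kappa_*(\alpha)-\kappa_c(\alpha)$ in probability.

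**Corollary 2.2.** Let $0<\beta<\kappa-\kappa_*(\alpha)$. With high probability there is one cluster of diameter $n$ which contains, for every $T\subset[n]$ with $|T|\le\beta\sqrt n$, a subcube whose set of free coordinates is $T$.

The scale $\sqrt n$ is not universal. With Gaussian entries the index is at most $(\kappa+o(1))\sqrt{n/\log n}$; see Section 6.1.

### 2.1 Open problems

Theorem 2.2 does not exclude a web of bounded dimension below $\kappa_*$. It therefore does not decide the case $k=1$ raised in [ALS22].

**Question 1.** The thresholds for $\operatorname{coind}\mathcal C_\kappa\ge k$ tend to $\kappa_*$ as $k\to\infty$. Do they reach it at a finite $k$?

**Question 2.** With Gaussian entries, is the index $(\kappa+o(1))\sqrt{n/\log n}$ for every $\kappa>\kappa_*$?

Throughout, $C$ denotes a constant depending only on $\alpha$. We work on the high probability event $\|A\|_{\rm op}\le2(1+\sqrt\alpha)$. A coordinate of $y\in[-1,1]^n$ is *fractional* if it is not $\pm1$. We write $\mathrm{Sk}_d$ for the set of points of the cube with at most $d$ fractional coordinates.

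## 3 Message passing algorithm

**Proposition 3.1.** Let $\kappa$ be feasible and $\varepsilon>0$. There is $b>0$ such that with high probability there is an odd continuous map $S^{\lfloor bn\rfloor}\to\mathcal N_\varepsilon(\kappa)$.

We run an incremental iteration in the style of [Mon19, HSS26, ZS26], arranged to be an odd function of its random seed.

We use state evolution in the following form, which holds for sign matrices and for Gaussian matrices [WZF24, rectangular case]. Give each row and each column an independent standard Gaussian seed of fixed dimension. Let $u^t\in\mathbb R^n$ be a fixed coordinatewise Lipschitz function of $h^1,\dots,h^{t-1}$ and the column seeds. Let $v^t\in\mathbb R^m$ be such a function of $\zeta^1,\dots,\zeta^t$ and the row seeds. Here
$$\zeta^t=Au^t-\sum_{s<t}\mathbb E\Big[\frac{\partial u^t}{\partial h^s}\Big]v^s,\qquad h^t=A^{\top}v^t-\alpha\sum_{s\le t}\mathbb E\Big[\frac{\partial v^t}{\partial\zeta^s}\Big]u^s. \tag{3}$$
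The expectations refer to a scalar model. In it, $(\zeta^t)$ and $(h^t)$ are centered Gaussian, independent of the seeds, with covariances $\mathbb E[u^su^t]$ and $\alpha\,\mathbb E[v^sv^t]$ respectively. Suppose these covariance matrices are nonsingular. Then for any fixed number of rounds, the joint empirical laws of iterates and seeds converge in probability to the scalar model, in the 2-Wasserstein distance.

*Proof of Proposition 3.1.* **Discretization.** Take $(Y,W,\sigma,B)$ from Definition 2.3, and cut $[0,1]$ into $R$ equal intervals. Let $F_t,\xi_t,H_t,\zeta_t$ be $\sqrt R$ times the increments over the $t$-th interval of $Y$, $W$, $\int(\sigma-1)dB$ and $B$ respectively. Then $\mathbb EF_t^2=1$, and $c_t=\mathbb E[F_t\xi_t]$ is the average of $c'$ over that interval. Put $c_{R+1}=0$.

The step function with value $c_{t+1}$ on the $t$-th interval tends to $c'$ in $L^2$ as $R\to\infty$. So by (2), for large $R$,
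$$\frac1R\sum_t\Big(\|H_t\|_{L^2}-\frac{|c_{t+1}|}{\sqrt\alpha}\Big)_+^2<\varepsilon^2. \tag{4}$$
We also have, with the left sides equal to zero for now,
$$\Big\|\operatorname{dist}\Big(\frac{\sum_tF_t}{\sqrt R},\{\pm1\}\Big)\Big\|_{L^2}<\varepsilon,\qquad\Big\|\operatorname{dist}\Big(\frac{\sum_t(\zeta_t+H_t)}{\sqrt R},[-\kappa,\kappa]\Big)\Big\|_{L^2}<\varepsilon. \tag{5}$$

Sample each $F_t$ from its conditional law given $\xi_t$ and the earlier pairs, using a fresh Gaussian $\omega_t$. This represents $F_t$ as a function of $(\xi_s,\omega_s)_{s\le t}$ that has mean zero given the variables of index less than $t$.

Take one more Gaussian $\omega_0$ with sign $\varsigma$, and replace $F_t(\xi,\omega)$ by $\varsigma F_t(\varsigma\xi,\varsigma\omega)$. The new function is odd, and (4) and (5) are unchanged. Approximate it in $L^2$ by an odd bounded Lipschitz function, subtract the conditional mean given the earlier variables, and rescale to unit norm. Treat $H_t$ in the same way, without rescaling, and perturb it if necessary so that $H_t\ne0$.

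For good enough approximations, (4) and (5) still hold with $c_t=\mathbb E[F_t\xi_t]$. Now $F_t$ and $H_t$ are odd, bounded, Lipschitz martingale differences.

**The iteration.** Let $\theta_t=\min\{1,|c_{t+1}|/(\sqrt\alpha\|H_t\|_{L^2})\}$. Set $\rho_1=0$, and choose $\rho_{t+1}\in[-1,1]$ with $\rho_{t+1}c_{t+1}=\theta_t\sqrt\alpha\|H_t\|_{L^2}$. With column seeds $\omega,\gamma$ and row seeds $\omega'$, run (3) with
$$\xi^t=\rho_th^{t-1}+\sqrt{1-\rho_t^2}\,\gamma^t,\qquad u^t=F_t(\xi,\omega),\qquad v^t=\frac{H_t(\zeta,\omega')}{\sqrt\alpha\|H_t\|_{L^2}} .$$
Martingale differences are orthogonal, so by induction both covariance matrices are the identity. Gaussian integration by parts shows that $\mathbb E[\partial F_t/\partial\xi_s]$ is $c_t$ for $s=t$ and zero for $s<t$. Hence the output $\psi=R^{-1/2}\sum_tu^t$ satisfies
$$A\psi=R^{-1/2}\sum_t\big(\zeta^t+\theta_tH_t(\zeta,\omega')\big).$$
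By (4), (5) and state evolution, $\operatorname{def}(\psi)\le C\varepsilon\sqrt n$ with high probability.

**The sphere.** With high probability $G$ is such that this bound holds for at least half of the seeds. Fix such a $G$. The map from the seed to $\psi$ is odd and Lipschitz, with a constant independent of $n$. By Gaussian concentration, $\operatorname{def}(\psi)\le(C+1)\varepsilon\sqrt n$ except with probability $e^{-b'n}$, for some $b'>0$.

Let $k=\lfloor bn\rfloor$, and let $\Xi$ be a standard Gaussian matrix with $k+1$ columns. Use the seed $\Xi z$ at $z\in S^k$. Since $\|\Xi\|_{\rm op}=O(\sqrt n)$ with high probability, it suffices to control a net of $S^k$ of constant mesh, which has $e^{O(k)}$ points. For small $b$, a union bound gives a $\Xi$ with $\operatorname{def}(\psi(\Xi z))\le(C+2)\varepsilon\sqrt n$ for all $z$. Rescaling $\varepsilon$ finishes the proof. ∎

## 4 Sphere indexed solutions

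We now turn the approximate sphere into an exact one.

**Proposition 4.1.** If $0<\beta<\kappa-\kappa_*$, then $\operatorname{coind}\mathcal C_\kappa\ge\lfloor\beta\sqrt n\rfloor$ with high probability.

### 4.1 Rounding a family of points

Iterated rounding, as in [BF81], moves a point to a vertex of a polytope. That choice is discontinuous. A $k$-parameter family can, however, be moved continuously at the price of $k$ extra fractional coordinates. We prove this by the carrier argument of topological combinatorics.

**Lemma 4.1.** Fix an antipodally symmetric triangulation of $S^k$. For each simplex $\tau$, let $Q_\tau\neq\emptyset$ be the intersection of a face of the cube with finitely many half-spaces, called cuts. Assume that:

- $Q_{-\tau}=-Q_\tau$, and $Q_\tau\subset Q_{\tau'}$ whenever $\tau\subset\tau'$;
- at most $q$ cuts are tight at any point of $Q_\tau$.

Then there is an odd continuous $\varphi:S^k\to\mathrm{Sk}_{k+q}$ with $\varphi(\tau)\subset Q_\tau$ for all $\tau$.

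*Proof.* Suppose $y\in Q_\tau$ has $f$ fractional coordinates. The directions supported on those coordinates and parallel to the tight cuts form a space of dimension at least $f-q$. So the smallest face of $Q_\tau$ containing $y$ has dimension at least $f-q$.

It follows that $Q_\tau\cap\mathrm{Sk}_{k+q}$, which is a union of faces of $Q_\tau$, contains the $k$-skeleton of $Q_\tau$. As $Q_\tau$ is contractible, cellular approximation shows that this union is $(k-1)$-connected.

Define $\varphi$ by induction on the dimension of the simplices. The boundary of $\tau$ is already mapped into $Q_\tau\cap\mathrm{Sk}_{k+q}$, so the map extends over $\tau$ inside that set. Extend it over $-\tau$ by oddness. ∎

We need two standard properties of $G$, which are proved in Section 4.3. The second is a Kashin-type estimate, used for a similar repair in [ZS26].

**Lemma 4.2.** With high probability the following hold.

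(a) Let $1\le q\le d\le n$, and let $v\in[-2,2]^n$ have at most $d$ nonzero entries. Then fewer than $q$ rows satisfy $|(Gv)_j|\ge\Delta(d,q)$, where $\Delta(d,q)=Cd\sqrt{\log(en/d)/q}$.

(b) Every $r\in\mathbb R^m$ can be written as $Ay+p$ with $\|y\|_\infty,\|p\|_\infty\le C\|r\|_2/\sqrt n$.

**Lemma 4.3.** Assume (a), and let $1\le q\le d\le n$. Suppose $\varphi:S^k\to\mathrm{Sk}_d$ is odd and continuous with $\|G\varphi\|_\infty\le L$. Then there is an odd continuous $\varphi':S^k\to\mathrm{Sk}_{k+q}$ with $\|G\varphi'\|_\infty\le L+1+\Delta(d,q)$.

*Proof.* Triangulate so finely that each coordinate of $\varphi$ varies by at most $1/n$ on each simplex. Let $E_\tau$ be the face of the cube that fixes $y_i=\pm1$ whenever $\pm\varphi_i\ge1-1/n$ throughout $\tau$. These faces are nested and have dimension at most $d$.

Each $E_\tau$ contains a point $y_\tau$ within $1/n$ of $\varphi(\tau)$ in the sup norm, so $\|Gy_\tau\|_\infty\le L+1$. Put
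$$Q_\tau=\{y\in E_\tau:\|Gy\|_\infty\le L+1+\Delta(d,q)\}.$$
By (a) applied to $y-y_\tau$, fewer than $q$ cuts are tight at any $y\in Q_\tau$. Apply Lemma 4.1. ∎

### 4.2 Proof of Proposition 4.1

Write $\kappa-\kappa_*-\beta=5\eta$ and $k=\lfloor\beta\sqrt n\rfloor$. Let $\varepsilon$ be small in terms of $\eta$ and $\alpha$. Proposition 3.1 gives an odd continuous $\psi:S^k\to\mathcal N_\varepsilon(\kappa_*+\eta)$.

**Step 1: satisfying every constraint.** Fix $z$, and let $x\in\{\pm1\}^n$ be nearest to $\psi(z)$. Then $Ax=p_0+r$ with $\|p_0\|_\infty\le\kappa_*+\eta$ and $\|r\|_2\le C\varepsilon\sqrt n$. Write $r=Ay'+p$ as in Lemma 4.2(b), and put $y=(x-y')/(1+\|y'\|_\infty)$. For a constant $C_1=C_1(\alpha)$,
$$y\in[-1,1]^n,\qquad\|Ay\|_\infty\le\kappa_*+2\eta,\qquad\langle y,\psi(z)\rangle\ge(1-C_1\varepsilon)n .$$

Triangulate so finely that $\psi$ varies by at most 1 in $\ell_1$ on each simplex. Choose $z_\tau\in\tau$ with $z_{-\tau}=-z_\tau$, and define
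$$Q_\tau=\{y\in[-1,1]^n:\ \|Ay\|_\infty\le\kappa_*+2\eta,\ \langle y,\psi(z_\tau)\rangle\ge(1-C_1\varepsilon)n-\dim\tau\}.$$
These polytopes are nonempty by the above, and the term $\dim\tau$ makes them nested.

Expanding the square shows that every $y\in Q_\tau$ has $\|y-\psi(z_\tau)\|_2^2\le C\varepsilon n$. Thus $Ay$ is within $C\sqrt{\varepsilon n}$ of $[-\kappa_*-\eta,\kappa_*+\eta]^m$, and at most $1+C\varepsilon n/\eta^2$ cuts are tight at $y$. Lemma 4.1 gives an odd $\varphi:S^k\to\mathrm{Sk}_{d_0}$ with $d_0=\lceil C\varepsilon n/\eta^2\rceil$ and $\|A\varphi\|_\infty\le\kappa_*+2\eta$.

**Step 2: reducing the fractional coordinates.** While $d>n^{0.6}$, apply Lemma 4.3 with $q=\lceil d/4\rceil$. This replaces $d$ by $\lfloor d/2\rfloor$. The total increase in $\|G\varphi\|_\infty$ is at most $C\sqrt{d_0\log(en/d_0)}$, which is less than $\eta\sqrt n$ for small $\varepsilon$.

Apply the lemma once more with $q=\lceil n^{0.4}\rceil$, at a cost of $O(n^{0.4}\sqrt{\log n})$. We obtain an odd map
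$$\varphi:S^k\to\mathrm{Sk}_{k+q},\qquad\|G\varphi\|_\infty\le(\kappa_*+4\eta)\sqrt n .$$

**Step 3: passing to whole subcubes.** The vertices of the face containing $y=\varphi(z)$ may differ from $y$ by almost 2 in each fractional coordinate. Using that face would lose a factor of two in the theorem. We avoid the loss by stretching, and replace each $y_i$ by $ny_i$ truncated to $[-1,1]$. This operation is odd and continuous.

Let $x$ be a vertex of the smallest face containing the new point. Then $x_i=\operatorname{sgn}y_i$ unless $|y_i|<1/n$. So $|x_i-y_i|\le1+1/n$ on the fractional coordinates of $y$, and $x_i=y_i$ on the others. Therefore
$$\|Gx\|_\infty\le(\kappa_*+4\eta)\sqrt n+(k+q)(1+1/n)\le\kappa\sqrt n$$
for large $n$. The stretched map takes values in $\mathcal C_\kappa$. ∎

### 4.3 Proof of Lemma 4.2

(a) If the claim fails, then $s^\top Gv\ge q\Delta$ for a vector $s$ of signs supported on $q$ rows. By linearity we may take $v$ to equal $\pm2$ on a support of size $d$. There are at most $(en/d)^{C'd}$ such pairs, with $C'=C'(\alpha)$. By Hoeffding's inequality, each has probability at most $\exp(-q\Delta^2/8d)=(en/d)^{-C^2d/8}$. Take $C$ large and sum over $q\le d\le n$.

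(b) By duality it suffices to show
$$\sqrt n\|u\|_2\le C(\|A^\top u\|_1+\|u\|_1)\qquad\text{for all }u\in\mathbb R^m. \tag{6}$$
For a fixed unit vector $u$, the entries of $G^\top u$ are independent. By the Paley–Zygmund inequality, each has modulus at least $1/2$ with probability at least $3/16$. Hence $\|A^\top u\|_1\ge\sqrt n/16$ except with exponentially small probability.

We also have $\|A^\top u\|_1\le C\sqrt n\|u\|_2$ for all $u$. A net argument then gives $\|A^\top u\|_1\ge\sqrt n\|u\|_2/32$ for all $u$ with at most $\delta n$ nonzero entries, if $\delta=\delta(\alpha)$ is small. A general $u$ is within $\|u\|_1/\sqrt{\delta n}$ of such a vector in $\ell_2$, and (6) follows. ∎

## 5 Proof of Theorem 2.2

### 5.1 Two lemmas

Let $\mathbf B$ be a Brownian motion in $\mathbb R^n$. A *$K$-walk* is a process
$$x_t=\sqrt{n/K}\int_0^tP_s\,d\mathbf B_s,$$
where $P_s$ is a progressively measurable orthogonal projection of rank $K$. The first lemma says that a $K$-walk from the origin can reach any set of index at least $K$.

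**Lemma 5.1.** Let $X=-X\subset\mathbb R^n\setminus\{0\}$ be compact with $\operatorname{ind}X\ge K$. Then $\inf\mathbb E\operatorname{dist}(x_T,X)^2=0$, where the infimum is over $K$-walks and bounded stopping times $T$.

Let $g_j$ be the $j$-th row of $G$. Under the projection $P$, the coordinates of $x_t$ and of $Ax_t$ have volatilities
$$w_i(P)=\sqrt{nP_{ii}/K},\qquad\sigma_j(P)=\|Pg_j\|_2/\sqrt K .$$
Put $\bar w(P)=\frac1n\sum_iw_i(P)$. Since $\frac1n\sum_iw_i^2=1$, we have $\bar w\le1$. The second lemma limits how much the rows can be slowed down.

**Lemma 5.2.** There are numbers $\varepsilon_K\to0$ with the following property. For each fixed $K$, with high probability every projection $P$ of rank $K$ satisfies
$$\Big(\frac1n\sum_j(1-\sigma_j(P))_+^2\Big)^{1/2}\le\bar w(P)+\varepsilon_K. \tag{7}$$

Both lemmas are proved in Section 5.3.

### 5.2 From a large index to a feasible margin

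Suppose that for every $K\ge2$ there is a deterministic matrix $G$, of some size $n>K$, which satisfies (7) and the operator norm bound and has $\operatorname{ind}\mathcal N_{1/K}(\kappa)\ge K$. We show that $\kappa$ is then feasible. This proves the theorem: if $\kappa<\kappa_*$, then for some $K$ no such matrix exists, while the first two conditions hold with high probability. All limits below are as $K\to\infty$ along a subsequence.

**The walk ends near time 1.** By Lemma 5.1, choose a $K$-walk and a stopping time $T$ with $\mathbb E\operatorname{dist}(x_T,\mathcal N_{1/K}(\kappa))^2\le n/K^2$. Then $\|x_T\|_2^2/n\to1$ in $L^1$. Since $\|x_t\|_2^2-nt$ is a martingale, also $\mathbb ET\to1$.

The quadratic variation of this martingale at time $T$ is at most $(4n/K)\,T\sup_{t\le T}\|x_t\|_2^2$. The Burkholder–Davis–Gundy, Cauchy–Schwarz and Doob inequalities give
$$\mathbb E\big|\|x_T\|_2^2-nT\big|\le Cn\,\mathbb ET/\sqrt K .$$
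Hence $\mathbb E\|x_1-x_T\|_2^2=n\,\mathbb E|T-1|=o(n)$, and so
$$\mathbb E\operatorname{def}(x_1)^2=o(n). \tag{8}$$

**The columns.** Let $I\in[n]$ be uniform and independent, and put $Y^K_t=(x_t)_I$. Then $Y^K=\int w_I(P_t)\,dW^K_t$ for a Brownian motion $W^K$. Thus
$$\mathbb E(Y_t^K)^2=t,\qquad c^K(t):=\mathbb E[Y^K_tW^K_t]=\int_0^t\mathbb E\,\bar w(P_s)\,ds .$$
By (8), $Y_1^K$ is within $o(1)$ in $L^2$ of a random sign. Taking conditional expectations shows that the squares $(Y^K_t)^2$ are uniformly integrable.

Take a weak limit of $(Y^K_t,W^K_t)$ jointly over dyadic $t$, and extend it by right continuity. The martingale property and the second moments pass to the limit. So does the independence of the increments of $W^K$ from the past. We obtain $(Y,W)$ as in Definition 2.3, with $c^K\to c$ and $c'\ge0$.

**The rows.** Let $\delta=K^{-1/8}$ and write $\sigma_j=\sigma_j(P_t)$. Define
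$$q_j=\frac{P_tg_j}{\sqrt K\max(\sigma_j^2,\sigma_j,\delta)},\qquad dB^j=\langle q_j,d\mathbf B\rangle+\sqrt{1-\|q_j\|_2^2}\,d\tilde B^j,$$
where the $\tilde B^j$ are new independent Brownian motions. Each $B^j$ is a Brownian motion. Its covariation with $(Ax_t)_j$ has rate $s_j=\sigma_j^2/\max(\sigma_j^2,\sigma_j,\delta)$, which satisfies
$$0\le1-s_j\le(1-\sigma_j)_++\delta. \tag{9}$$
Most pairs of these Brownian motions are almost uncorrelated, because
$$\frac1{m^2}\sum_{j,j'}\langle q_j,q_{j'}\rangle^2\le\frac{\|GP_tG^\top\|_F^2}{\delta^4K^2m^2}\le\frac C{\delta^4K}\to0. \tag{10}$$

Call $\phi_t(B)$ a *test process* if it is an adapted step process with dyadic breakpoints, whose values are bounded smooth functions, with bounded derivatives, of finitely many values of $B$. Then $\phi_t(B)^2$ is its mean plus a stochastic integral with bounded integrand. For $j\ne j'$, the covariance of $\phi_t(B^j)^2$ and $\phi_t(B^{j'})^2$ is therefore $O(\mathbb E\int_0^1|\langle q_j,q_{j'}\rangle|\,ds)$. By (10),
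$$\frac1m\sum_j\phi_t(B^j)^2\to\|\phi_t\|_{L^2}^2\quad\text{in }L^2 .$$

Let $J\in[m]$ be uniform and independent. Apply Cauchy–Schwarz over $j$ along each path, and then use (7), (9) and the last display. This gives
$$\sqrt\alpha\,\mathbb E\int_0^1(1-s_J)\,\phi_t(B^J)\,dt\le\int_0^1\|\phi_t\|_{L^2}\,dc^K(t)+o(1). \tag{11}$$

Regard $Z^K=\mathbb E[(Ax_1)_J\mid B^J]$ as an element of $L^2$ of a fixed Wiener space. It is centered, and by (8) it is within $o(1)$ in $L^2$ of a variable bounded by $\kappa$. A weak limit $Z$ is therefore centered with $|Z|\le\kappa$. Write $Z=\int_0^1\sigma_t\,dB_t$.

We have $\mathbb E[Z^K\int\phi\,dB]=\mathbb E\int s_J\phi_t(B^J)\,dt$. So (11) becomes, in the limit,
$$\sqrt\alpha\,\mathbb E\int_0^1(1-\sigma_t)\phi_t\,dt\le\int_0^1\|\phi_t\|_{L^2}\,c'(t)\,dt .$$
Test processes are dense among square integrable adapted processes. We may therefore take $\phi_t=(1-\sigma_t)\mathbf 1_{\{t\in E\}}$ for any Borel set $E$. Since $c'\ge0$, this gives (2), and $\kappa$ is feasible. ∎

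### 5.3 Proofs of lemmas

#### 5.3.1 Proof of Lemma 5.1

The Morse theory below is the classical argument for $p$-convex domains [Sha86, Wu87, HL13]. We apply it to the value function
$$v(y)=\inf\mathbb E\operatorname{dist}(y+x_T,X)^2 .$$
This function is even, nonnegative and zero on $X$. Its square root is 1-Lipschitz.

For every projection $P$ of rank $K$ and every $s>0$,
$$v(y)\le\mathbb E\,v\big(y+\sqrt{n/K}\,P\mathbf B_s\big). \tag{12}$$
To see this, use $P$ until time $s$. If the walk is then inside a large ball, continue with a nearly optimal strategy for the nearest point of a fine finite net. Otherwise stop. The error tends to zero as the ball grows and the net is refined.

Let $v_\delta$ be the convolution of $v$ with an even smooth kernel supported in a ball of radius $\delta$. It also satisfies (12). Letting $s\to0$ gives $\operatorname{tr}(P\nabla^2v_\delta)\ge0$ for every $P$ of rank $K$. Hence $f=v_\delta+\delta\|y\|_2^2$ is even and proper, and the $K$-th smallest eigenvalue of its Hessian is everywhere at least $2\delta$.

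Suppose that $v(0)>0$. For small $\delta$ there is a level $a$ with $\max_Xf<a<f(0)$. On the manifold $(\mathbb R^n\setminus\{0\})/\pm$, make a $C^2$-small perturbation of $f$ to a Morse function for which $a$ is a regular value. The sublevel set at $a$ is compact and contains $X/\pm$, and all its critical points have Morse index at most $K-1$.

This sublevel set has the homotopy type of a CW complex of dimension at most $K-1$. Its double cover is therefore classified by a map to $\mathbb{RP}^{K-1}$. That map lifts to an odd map $X\to S^{K-1}$, which contradicts $\operatorname{ind}X\ge K$. So $v(0)=0$. ∎

#### 5.3.2 Proof of Lemma 5.2

Let $1/\delta$ be a positive integer. Fix weights $\hat w_i\in\{\delta,2\delta,\dots,1/\delta\}$ and $\hat\sigma_j\in\{\delta,2\delta,\dots,1\}$. Put $a_j=g_j/\sqrt n$, $\mu=\frac1n\sum_i\hat w_i$ and $r_j=1/\hat\sigma_j-1$. Define
$$M=\operatorname{diag}(\mu/\hat w_i)+\sum_jr_ja_ja_j^\top,\qquad\lambda=\frac1n\sum_j\frac{r_j}{1+r_j}=\frac1n\sum_j(1-\hat\sigma_j)\le\alpha .$$

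**Step 1: $\mathbb E(\lambda-\lambda_{\min}(M))_+=o(1)$, uniformly in the weights.** We use the barrier method of [BSS12, SV13], with the regularizing shifts of [CT18]. Add the rank-one terms one at a time. Maintain a number $\ell$ such that the current sum minus $\ell I$, denoted $H$, is positive definite, and such that $\operatorname{tr}H^{-1}$ does not increase from one term to the next. Initially $\ell=0$ and $\operatorname{tr}H^{-1}=n$.

Let $u=n^{1/4}$ and $\eta=u^{-1/3}$. Before adding a term, lower $\ell$ by $u/n$ if $\lambda_{\min}(H)<u/n$. Each such move reduces $\operatorname{tr}H^{-1}$ by at least $n/2u$. There are thus at most $2u$ of them, and together they lower $\ell$ by $o(1)$.

Now $\lambda_{\min}(H)\ge u/n$. Put
$$p=a_j^\top H^{-1}a_j,\qquad\chi=g_j^\top H^{-2}g_j/\operatorname{tr}H^{-2}.$$
Given the past, $p$ has mean at most 1 and variance at most $2/u$, while $\chi$ has mean 1 and variance at most 2. So the event $\{p\le1+\eta,\ \chi\le\eta u\}$ has conditional probability $1-o(1)$. Add the $j$-th term, and on this event raise $\ell$ by
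$$s=\frac{1-\eta}{1+\eta}\cdot\frac{r_j}{1+r_j}\cdot\frac\chi n\le\eta\,\lambda_{\min}(H).$$

By the Sherman–Morrison formula, adding the term reduces the trace of the inverse by $r_j\chi\operatorname{tr}H^{-2}/(n(1+r_jp))$. The shift increases it by at most $s\operatorname{tr}H^{-2}/(1-\eta)$, which is no larger. The conditional means of the upward shifts sum to $\lambda-o(1)$, and their conditional variances sum to $O(1/n)$. Since $\lambda_{\min}(M)>\ell$ at the end, Step 1 follows.

**Step 2: all weights at once.** Let $Z=\max_P\big(K\lambda-\operatorname{tr}PM\big)_+$, where $P$ ranges over projections of rank $K$. By Step 1, $\mathbb EZ\le\delta K$ for large $n$.

Suppose $Z>0$ and $P$ is optimal. Then $\sum_jr_j\|Pa_j\|_2^2\le\alpha K$. Flipping the entry $G_{ji}$ decreases $Z$ by at most
$$4r_j\big(|(Pa_j)_i|/\sqrt n+P_{ii}/n\big).$$
Since $r_j\le1/\delta$ and $\sum_iP_{ii}^2\le K$, the squares of these bounds sum to at most $V=64\alpha K/(\delta^2n)$.

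If the squared one-coordinate decreases of a function of independent variables always sum to at most $V$, then it exceeds its mean by more than $t$ with probability at most $e^{-t^2/2V}$ [BLM13, Theorem 6.7]. Thus
$$\mathbb P(Z>2\delta K)\le\exp\big(-\delta^4Kn/(128\alpha)\big).$$
There are at most $\delta^{-2n-m}$ choices of weights. So for $K\ge K_0(\delta,\alpha)$, with high probability,
$$\operatorname{tr}(PM)/K\ge\lambda-2\delta\qquad\text{for all }P\text{ and all weights}. \tag{13}$$

**Step 3: choosing the weights.** Given $P$, round $w_i(P)$ and $\sigma_j(P)$ up to positive multiples of $\delta$, and cap them at $1/\delta$ and $1$ respectively. Then $\mu\le\bar w+\delta$ and $w_i^2/\hat w_i\le w_i+\delta w_i^2$. Also $r_j\sigma_j^2\le\hat\sigma_j(1-\hat\sigma_j)$. Hence
$$\frac{\operatorname{tr}PM}K=\frac\mu n\sum_i\frac{w_i^2}{\hat w_i}+\frac1n\sum_jr_j\sigma_j^2\le(\bar w+\delta)^2+\frac1n\sum_j\hat\sigma_j(1-\hat\sigma_j).$$
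Together with (13), this gives $\frac1n\sum_j(1-\hat\sigma_j)^2\le(\bar w+\delta)^2+2\delta$. Since $(1-\sigma_j)_+\le1-\hat\sigma_j+\delta$, we obtain (7) with error $C\sqrt\delta$ for every $K\ge K_0(\delta,\alpha)$. ∎

## 6 Proof of Theorem 2.1

Proposition 4.1 gives the lower bound on the coindex. It remains to bound the index from above.

Fix $0<\kappa'<\kappa_*$, and take $K$ from Theorem 2.2 at margin $\kappa'$. Let $\ell=\lceil(\kappa-\kappa')\sqrt n\rceil$, and consider the slice
$$X=\{y\in\mathcal C_\kappa:y_1=\dots=y_\ell=0\}.$$
If $y\in X$, we can change its first $\ell$ coordinates to arbitrary signs without leaving $\mathcal C_\kappa$. Aligning these signs with any given row shows that $\|Gy\|_\infty+\ell\le\kappa\sqrt n$. Also, $y$ has at most $\kappa\sqrt n$ fractional coordinates by (1). So $X\subset\mathcal N_{1/K}(\kappa')$ for large $n$.

With high probability there is thus an odd continuous $f:X\to S^{K-1}$. By Tietze's theorem and antisymmetrization, it extends to an odd continuous $f:\mathcal C_\kappa\to\mathbb R^K$. The odd map $y\mapsto(y_1,\dots,y_\ell,f(y))$ has no zero on $\mathcal C_\kappa$. Therefore
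$$\operatorname{ind}\mathcal C_\kappa\le\ell+K-1 .$$
Letting $\kappa'\uparrow\kappa_*$ completes the proof. ∎

### 6.1 Proof of corollaries

*Proof of Corollary 2.1.* It suffices to show that $\dim\mathcal C_\kappa/\sqrt n\to\kappa-\kappa_c$. Let $\ell=\lfloor(\kappa-\kappa')\sqrt n\rfloor$, where $0<\kappa'<\kappa$.

If $\kappa'>\kappa_c$, apply the capacity theorem of [ALS21] to the last $n-\ell$ columns. By (1), this gives an $\ell$-dimensional face of $\mathcal C_\kappa$ with high probability. If $\kappa'<\kappa_c$, the expected number of such faces is at most
$$\binom n\ell2^n\big(\mathbb P(|N(0,1)|\le\kappa')+o(1)\big)^m,$$
which tends to zero. ∎

*Proof of Corollary 2.2.* Take an odd map $S^k\to\mathcal C_\kappa$ with $k=\lfloor\beta\sqrt n\rfloor$. Its image is connected and symmetric, so it lies in a component whose cluster has diameter $n$. By the Borsuk–Ulam theorem, some point of the image vanishes on $T$. All coordinates in $T$ are free in the smallest face containing that point. ∎

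For Gaussian entries, $\operatorname{ind}\mathcal C_\kappa\ge k$ likewise forces a face in which any given $k$ coordinates are free. Choose the positions of the $k$ largest entries of the first row. These entries must sum to at most $\kappa\sqrt n$, which gives $k\le(\kappa+o(1))\sqrt{n/\log n}$.

### 6.2 The constant $\kappa_*$

Proposition 4.1 produces solutions for every $\kappa>\kappa_*$, so $\kappa_*\ge\kappa_c>0$. To see that $\kappa_*$ is finite, run Steps 2 and 3 of Section 4.2 from the zero map, with $d_0=n$. This gives an unbounded coindex for all $\kappa>C$, and Theorem 2.2 then forces $\kappa_*\le C$.

Now let $G$ be Gaussian. The theorem of [HSS26, Theorems 1.2 and 1.16] concerns algorithms with a dimension-free Lipschitz constant whose output $x$ lies near $\{\pm1\}^n$. It states that the empirical law of $|Ax|$ can approximate a given law exactly when that law lies in the 2-Wasserstein closure of the laws of $|\int_0^1\sigma\,dB|$. Here $\sigma\ge0$ and $w$ range over controls, with initial randomization, that satisfy
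$$\mathbb Ew_t^2=1,\qquad\Big|\int_0^1w\,dW\Big|=1,\qquad\alpha\,\mathbb E(\sigma_t-1)^2\le(\mathbb Ew_t)^2 .$$

Suppose this closure contains a law supported on $[0,\kappa]$, and take an approximating sequence of controls. After changing the sign of $dW$ where necessary, we may assume $\mathbb Ew_t\ge0$. By Cauchy–Schwarz the controls satisfy (11), with $\sigma_t$ in place of $s_J$. The limits taken in Section 5.2 then show that $\kappa$ is feasible.

Conversely, let $\kappa$ be feasible. The nonlinearities in Section 3 are bounded and Lipschitz. The output is therefore Lipschitz in $G$ and the seed on the event $\|A\|_{\rm op}\le2(1+\sqrt\alpha)$, and it extends to a Lipschitz algorithm by Kirszbraun's theorem. As $\varepsilon\to0$, the resulting laws have a subsequential limit supported on $[0,\kappa]$. Hence $\kappa_*$ is the threshold margin for Lipschitz algorithms.
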